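# Mirror Learning up to the Boundary: Stochastic Dominance, Convergence and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The fundamental theorem of mirror learning asserts that a large class of policy optimisation methods improve monotonically and converge to the optimal value. It gives no rate, its proof needs a compact policy space, and its zero-gradient hypothesis fails for KL penalties and for PPO at the boundary of the simplex. We prove a stronger theorem on arbitrary Borel state and action spaces, with no continuity or compactness assumptions. Its main ingredient is that, for a broad class of penalties and constraints, an update improves the whole distribution of action values in the sense of stochastic dominance. We then prove rates. For drifts with a given modulus of flatness, we determine the worst-case error exactly at every iteration. For f-divergence drifts comparable to KL within a factor $\kappa$, a dimension-free $O(1/n)$ rate holds when $\kappa\gamma<1$ and can fail polynomially when $\kappa\gamma>1$.

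## 1. Introduction

Many reinforcement learning (RL) algorithms maximise an expected advantage while paying for the change of policy. Kuba, Schroeder de Witt and Foerster (2022) formalised this pattern as *mirror learning*, in which a *drift* penalises the update and a *neighbourhood* constrains it. Their fundamental theorem has since been used to justify learned objectives (Lu et al., 2022).

The proof of that theorem examines the update at a limit point of the policy sequence. Such a point usually gives some actions probability zero, and there the common drifts violate the hypotheses. With continuous states and actions, a suitable limit point need not exist. The argument also gives no rate. The general theory of rates (Xiao, 2022; Lan, 2023) and of policy convergence (Li and Wei, 2026a) concerns Bregman drifts, which excludes even the forward KL penalty of PPO-KL.

In this paper we follow the distribution of $Q_{\pi_n}(s,\mathrm a)$, with $\mathrm a\sim\pi_n(\cdot|s)$. If partly undoing an update never increases its cost, this distribution moves upwards at every step. We use this to identify the limit of the value functions without taking a limit of policies. The resulting theorem covers drifts that are singular at the boundary, non-convex, time-varying or coupled across states. It also makes explicit a hypothesis without which the original statement is false.

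Finally, we prove two rate theorems for non-Bregman drifts. The first is attained with equality. The second extends the $O(1/n)$ guarantee of natural policy gradient to a large class of f-divergences and locates the threshold at which it breaks down. All results concern exact updates.

## 2. Background

### 2.1. Preliminaries

Consider an MDP $\langle\mathcal S,\mathcal A,r,P,\gamma,d\rangle$ with standard Borel state and action spaces, a bounded measurable reward and $\gamma\in[0,1)$. A policy is a measurable kernel, and $\Pi$ is the set of policies. We write $V_\pi$, $Q_\pi$ and $A_\pi=Q_\pi-V_\pi$ for the value and advantage functions, and $\eta(\pi)=\mathbb E_d[V_\pi]$ for the return. Fix a positive $B\ge(\sup r-\inf r)/(1-\gamma)$, so that all values lie in one interval of length $B$.

We assume that some policy $\pi^*$, with value functions $V^*$ and $Q^*$, satisfies $V^*(s)=\sup_aQ^*(s,a)$ for all $s$. This is automatic for finite $\mathcal A$. Let
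$$\mathcal A_\xi(s)=\{a:Q^*(s,a)\ge V^*(s)-\xi\}.$$
A policy is *covering* if it gives positive probability to $\mathcal A_\xi(s)$ for all $s$ and all $\xi>0$. Full support suffices if $\mathcal A$ is finite or $Q^*(s,\cdot)$ is continuous.

Write $\langle p,A\rangle(s)=\int A(s,a)\,p(da|s)$. Let $|p-q|_s$ be the $L^1$ distance between $p(\cdot|s)$ and $q(\cdot|s)$, and let $\|p-q\|=\sup_s|p-q|_s$. On functions, $\|\cdot\|$ is the supremum norm. For a sequence $(\pi_n)$ we abbreviate to $V_n,Q_n,A_n$ and set
$$e_n=V^*-V_n,\qquad g_n=\langle\pi_{n+1},A_n\rangle.$$

The Bellman operator $T^\pi$ is a monotone contraction. Hence, for bounded measurable $U$,
$$T^\pi U\ge U\ \Rightarrow\ V_\pi\ge T^\pi U,\qquad T^\pi U\le U\ \Rightarrow\ V_\pi\le U.\tag{1}$$
Both implications also hold $\mu$-almost everywhere if every $P(\cdot|s,a)\ll\mu$.

### 2.2. Mirror Learning

In Kuba et al. (2022), a drift functional $\mathfrak D_\pi(p|s)\ge0$ vanishes at $p=\pi$ together with its Gâteaux derivatives. Its average $\mathfrak D^\nu_\pi(p)$ over a state distribution $\nu$ is jointly continuous and non-decreasing in total variation distance. The neighbourhood $\mathcal N(\pi)$ is compact, is continuous in $\pi$, and contains a ball around $\pi$ (which we understand in the usual topology). The sampling distribution $\beta_\pi$ is positive and continuous in $\pi$. The update is
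$$\pi_{n+1}\in\operatorname*{arg\,max}_{p\in\mathcal N(\pi_n)}\ \mathbb E_{\beta_{\pi_n}}\langle p,A_n\rangle-\mathfrak D^\nu_{\pi_n}(p).\tag{2}$$
We call these the *original hypotheses*. The fundamental theorem asserts that returns increase, that values and returns converge to the optimal ones, and that all limit points are optimal policies.

To see the difficulty at the boundary, let $\pi(a|s)=0$ and mix action $a$ into $\pi$ with weight $t$. The forward KL from $\pi$ is $-\log(1-t)$, which has slope one. The reverse KL is infinite. PPO's drift, extended by continuity, has slope $A_\pi(s,a)^+$. So none of the three satisfies the zero-gradient condition on all of $\Pi$.

### 2.3. Policy Mirror Descent

Policy mirror descent (PMD) uses a Bregman drift $\tau D_h(p\|\pi)$ at each state. For finite MDPs with rewards in $[0,1]$, Xiao (2022, Theorem 8) gives
$$\|e_n\|\le\frac1{n+1}\left(\frac{\tau\max_sD_h(\pi^*(\cdot|s)\|\pi_0(\cdot|s))}{1-\gamma}+\frac1{(1-\gamma)^2}\right).\tag{3}$$
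The proof uses the three-point identity, which general drifts lack. We use (3) only for comparison.

## 3. Mirror Learning up to the Boundary

### 3.1. The Framework

We merge the drift and the neighbourhood into one *cost*, equal to the drift inside the neighbourhood and to $+\infty$ outside it. The cost may change from step to step.

**Definition 1.** Let $C_n:\Pi\to[0,\infty]$ satisfy $C_n(\pi_n)=0$. A *mirror learning sequence* has one of two forms.

- **Coupled.** The policy $\pi_{n+1}$ maximises
$$F_n(p)=\mathbb E_{\beta_n}\langle p,A_n\rangle-C_n(p).$$
There is a probability measure $\mu$ dominating $d$, all $P(\cdot|s,a)$ and all $\beta_n$. The densities $d\beta_n/d\mu$ are uniformly integrable and bounded below by a common positive constant. Statements about states are meant $\mu$-almost everywhere.
- **Statewise.** For every $s$, the distribution $\pi_{n+1}(\cdot|s)$ maximises $\langle p,A_n\rangle(s)-C_n(p|s)$, with a cost depending on $p$ only through $p(\cdot|s)$. We treat this as one problem $F_n$ for each $s$, with $\beta_n=\mu$ the point mass at $s$. Nothing is assumed about $P$. Hypotheses and conclusions are meant at every state.

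We assume that maximisers exist, and allow any choice among them that defines a policy.

**Definition 2.** A policy $q$ lies *between* $\pi_n$ and $p$ if $q-\pi_n=h\cdot(p-\pi_n)$ for a measurable $h:\mathcal S\times\mathcal A\to[0,1]$. The cost is *solid* if $C_n(q)\le C_n(p)$ for all such $p$ and $q$. It is *reversible* if this holds whenever $h$ is the indicator of a set of states.

Solid costs and statewise costs are reversible. Reversibility is used implicitly in the original proof, and Section 6 shows that it cannot be omitted. Our first lemma is the improvement argument of Kuba et al. under this hypothesis.

**Lemma 1.** *If the costs are reversible, then $V_{n+1}-V_n\ge g_n\ge0$, and*
$$I_n:=\mathbb E_{\beta_n}[V_{n+1}-V_n]\ \ge\ C_n(\pi_{n+1})+\max F_n,\qquad\max F_n\ge0.$$

Solidity improves every tail probability, and not only the mean.

**Lemma 2.** *If the costs are solid, then for every $c\in\mathbb R$ the probability $\pi_n(\{a:Q_n(s,a)>c\}\,|\,s)$ is non-decreasing in $n$.*

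It remains to replace the zero-gradient and ball conditions.

**Definition 3.** The costs are *flat* if for every $\delta>0$ there is $t_0>0$ with the following property. For every $n$ and every policy $p$, there are $t\in[t_0,1]$ and a policy $q$ such that
$$C_n(q)+\mathbb E_{s\sim\beta_n}\big|q-(1-t)\pi_n-tp\big|_s\le\delta t.$$
They are *relatively flat* if this is required only for policies $p\le2\pi_n$.

Relative flatness concerns only bounded likelihood ratios, so it allows singular behaviour at the boundary.

**Lemma 3.** *In a finite MDP, the original hypotheses make (2) a coupled sequence with flat costs.*

The lemmas are proved in Appendix A. We can now state the main result.

**Theorem 1 (Strengthened Fundamental Theorem).** *Let $(\pi_n)$ be a mirror learning sequence with reversible costs.*

1. *The values $V_n$ increase to a limit $V_\infty$, the returns increase to $\mathbb E_d[V_\infty]$, and $I_n\ge C_n(\pi_{n+1})$. If the costs are solid, the law of $Q_n(s,\cdot)$ under $\pi_n(\cdot|s)$ increases in first-order stochastic dominance.*

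2. *If the costs are flat, then $V_\infty=V^*$.*

3. *If the costs are solid and relatively flat, then*
$$V_\infty(s)=\sup_n\ \operatorname*{ess\,sup}_{a\sim\pi_n(\cdot|s)}Q_n(s,a).\tag{4}$$
*Moreover, $V_\infty\ge V_\pi$ for every policy $\pi$ with $\pi(\cdot|s)\ll\pi_n(\cdot|s)$ for all $n$. In particular, $V_\infty=V^*$ if $\pi_0$ is covering and $\pi_0(\cdot|s)\ll\pi_n(\cdot|s)$ for all $n$.*

4. *Let the MDP be finite, the update coupled with $\mu$ of full support, and $V_\infty=V^*$. Suppose that*
$$C_n(p)\le\varepsilon(t)\|p-\pi_n\|\quad\text{whenever }(1-t)\pi_n\le p\le(1+t)\pi_n,\tag{5}$$
*where $\varepsilon(t)\to0$ as $t\to0$. Then $\|e_n\|$ decays geometrically. If also $C_n(p)\ge c\|p-\pi_n\|^k$ for some $c,k>0$, then $\pi_n$ converges geometrically to a single optimal policy.*

*Proof sketch.* Since $I_n\to0$, flatness forces the expected advantage of every admissible comparison policy to vanish. Comparing with $\pi^*$ gives Property 2. Under relative flatness we compare with $(1+A_n/B)\pi_n$, which shows only that the variance of the action values vanishes. On its own, this allows collapse onto a poor action. Lemma 2 rules that out, because any mass above $V_\infty(s)$ would stay there and keep the variance positive. Property 4 follows by removing a fixed fraction of the suboptimal mass. The full proof is in Appendix B. ∎

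By Lemma 3, Property 2 contains the convergence claims of the original theorem for finite MDPs, once reversibility is added. For statewise updates with $C_n(p|s)=\frac{\nu(s)}{\beta(s)}\mathfrak D_{\pi_n}(p|s)$, integrating Property 1 against $d$ gives the original improvement inequality. Property 4 applies to statewise updates after averaging over states.

### 3.2. Rates of Convergence

We first consider drifts that are uniformly flat in every direction. Let $\omega:[0,1]\to[0,\infty]$ satisfy $\omega(0)=0$ and $\omega(t)=o(t)$. Put $\psi(y)=\sup_{t\in[0,1]}(ty-\omega(t))$.

**Theorem 2 (Exact worst case).** *Suppose that the update is statewise and that $C_n((1-t)\pi_n+tp\,|\,s)\le\omega(t)$ for all $n,s,p,t$. Then $\|e_n\|\le y_n$, where*
$$y_0=\|e_0\|,\qquad y_{n+1}=y_n-\psi\big((1-\gamma)y_n\big).$$
*For every $\gamma$, $\omega$, $y_0$ and $N$, there is a finite MDP with a run satisfying $\|e_n\|=y_n$ for all $n\le N$. Its drift obeys the bound $\omega$ and is continuous, convex and solid.*

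For example, $\omega(t)=t^{1+a}$ gives $y_n=\Theta(n^{-a})$, and $\omega(t)=ct^2$ gives $y_n\sim4c/((1-\gamma)^2n)$. The Euclidean drift $\frac c2\|p-\pi\|_2^2$ has the latter modulus. Comparing with (3) for $c\ge1/(1-\gamma)$ shows that leaving the Bregman class costs a factor of order $1/(1-\gamma)$ in the worst case. The proof is in Appendix C.

We next turn to singular drifts. A *generator* is a convex differentiable $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$ and $f'(0+)<-B$. We extend $f$ and $f'$ to zero by their limits. Consider the statewise cost
$$C_n(p|s)=\int f\!\left(\frac{dp(\cdot|s)}{d\pi_n(\cdot|s)}\right)d\pi_n(\cdot|s),\tag{6}$$
set to $+\infty$ unless $p(\cdot|s)\ll\pi_n(\cdot|s)$. The generator may depend on $n$ and $s$. For fixed constants $\tau>0$, $\kappa\ge1$ and $K\ge0$, we require that for all $x>0$,
$$f'(x)\le\tau\max\{\log x,\ \kappa\log x\},\tag{U}$$
$$\big(1+K(x-1)\big)f'(x)\ge\sigma(x-1),\tag{L}$$
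where $\sigma$ is any constant, which may depend on $f$.

**Theorem 3 (The threshold $\kappa\gamma=1$).** *Assume (6), (U) and (L). Suppose that, for some $\xi\ge0$, we have $\pi_0(\mathcal A_\xi(s)|s)\ge e^{-L}$ at every state. Then for all integers $n,k\ge0$,*
$$\|e_n\|\le\frac{\xi}{1-\gamma}+\gamma^k\|e_0\|+\frac{\kappa(\tau L+K\|e_0\|)}{n+1}\sum_{j=0}^{k-1}(\kappa\gamma)^j.\tag{7}$$
*In particular, when $\xi=0$,*
$$\|e_n\|=\begin{cases}O(1/n),&\kappa\gamma<1,\\ O(\log n/n),&\kappa\gamma=1,\\ O\big(n^{-\log(1/\gamma)/\log\kappa}\big),&\kappa\gamma>1.\end{cases}$$

*Conversely, let $\kappa\gamma>1$ and $\tau>0$. The generator with equality in (U) satisfies (L) with $K=1$. For this generator there is a countable MDP, with finitely many actions and rewards in $[-1,0]$, on which the run from the uniform policy has $\|e_n\|\ge cn^{-\alpha}$ for all $n\ge1$, where $c>0$ and $\alpha<1$.*

*Proof sketch.* The logarithms of the likelihood ratios of some near-optimal action sum to at most $L$. By (U), this controls the errors at a state by $\kappa\gamma$ times the errors at its successors. We count only the part of each error above a level $\theta$, and lower $\theta$ by a factor $\gamma$ at each stage of the recursion. The lower bound uses a chain in which each state suppresses its optimal action while waiting for its successor to learn. See Appendix D. ∎

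The drift in the lower bound lies between $\tau\,\mathrm{KL}(p\|\pi)$ and $\kappa\tau\,\mathrm{KL}(p\|\pi)$. Each of these has an $O(1/n)$ rate, so that rate is not inherited by drifts between them. This generator has a jump in its second derivative at $1$. Smoothness there prevents the slowdown.

**Corollary 1.** *Let $\mathcal A$ be finite and $\pi_0(a|s)\ge e^{-L}$ for all $s,a$. Let $f$ be a fixed generator that is $C^3$ near $1$, with $f''(1)>0$. Then $\|e_n\|\le M/(n+1)$, where $M$ depends only on $f$, $\gamma$, $B$ and $L$.*

## 4. Consequences for RL Algorithms

Let $\beta_n$ be the normalised discounted state distribution of $\pi_n$. Definition 1 holds with $\mu=d$ whenever $P(\cdot|s,a)\le Md$ for some constant $M$, because then $(1-\gamma)d\le\beta_n\le Md$. This includes every finite MDP with $d>0$. We assume it for the coupled updates below.

In terms of densities $u$ of $\pi_n$ and $v$ of $p$, the integrand $uf(v/u)$ of an f-divergence is convex in $v$ and minimal at $v=u$. Averages and suprema of f-divergences over states are therefore solid, and so are upper constraints on them. If $|x-1|\le t$, convexity gives
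$$f(x)\le|x-1|\,\max\{f(1-t),f(1+t)\}/t.$$
Since $f'(1)=0$, penalties with bounded coefficients are relatively flat and satisfy (5).

**Generalised policy iteration and TRPO.** The zero cost is solid and flat. So is TRPO's fixed-radius KL constraint (Schulman et al., 2015), because $\mathrm{KL}(\pi\|(1-t)\pi+tp)\le-\log(1-t)$. Property 2 gives convergence from every initial policy, on Borel spaces.

**Trust-region learning.** The max-KL penalty has a bounded coefficient. A finite forward KL forces $\pi_n(\cdot|s)\ll\pi_{n+1}(\cdot|s)$, so Property 3 gives convergence from every covering policy. The coefficient vanishes only if $\gamma=0$ or $A_n\equiv0$, and then $\pi_{n+1}$ is already optimal.

**PPO.** The drift of PPO (Schulman et al., 2017) at a state is
$$\int A_n^+\,d\big(p-(1+\epsilon)\pi_n\big)^++\int A_n^-\,d\big((1-\epsilon)\pi_n-p\big)^+.$$
It is solid and relatively flat. Both properties survive the addition of a floor $p\ge\ell\pi_n$ with $\ell\in(0,1)$. With any such floor, exact PPO converges to $V^*$ from every covering policy. Without one it can fail (Section 6).

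**PPO-KL.** Property 3 applies to any bounded sequence of positive coefficients, however they are adapted. In a finite MDP with full-support $\pi_0$, suppose that the coefficients are also bounded away from zero. Pinsker's inequality and Property 4 then give convergence to a single optimal policy.

**Other f-divergences.** If $\tau(1-1/x)\le f'(x)\le\tau\log x$, then (U) and (L) hold with $\kappa=K=1$. For finite $\mathcal A$ and uniform $\pi_0$, (7) gives
$$\|e_n\|\le\frac{\tau\log|\mathcal A|+\|e_0\|}{(1-\gamma)(n+1)}.$$
This matches the bound (3) for natural policy gradient, for every $\tau$. It also holds for three drifts outside PMD:

- forward KL, with $f'(x)=\tau(1-1/x)$;
- squared Hellinger distance, with $f'(x)=2\tau(1-x^{-1/2})$;
- Jensen–Shannon divergence, with $f'(x)=2\tau\log\frac{2x}{1+x}$.

The generator $\tau(x-1)^2/2$, with $\tau>B$, gives the update $\pi_{n+1}=(1+A_n/\tau)\pi_n$ of Asad et al. (2025). Their linear rate depends on trajectory quantities that they do not bound from below. Corollary 1 gives a rate independent of the trajectory, the action gaps and the number of states.

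## 5. Related Work

The closest general results concern PMD. Agarwal et al. (2021) proved the dimension-free $O(1/n)$ rate for natural policy gradient, and we borrow their telescoping of log-probabilities. Xiao (2022) and Lan (2023) treat Bregman drifts, and Ju and Lan (2022) treat general spaces. Li and Wei (2026a) prove policy convergence for decomposable mirror maps, and Li and Wei (2026b) show that it can fail without decomposability. Property 4 covers non-Bregman and coupled costs, but it does not include all of their mirror maps.

The mixture comparison in Theorem 2 comes from conservative policy iteration (Kakade and Langford, 2002). Closely related error recursions, and the bounds on suboptimal mass used for Property 4, appear in Liu, Li and Wei (2024). Johnson et al. (2023) show that the rate $\gamma^n$ is optimal for PMD. Theorem 2 adds exactness for every modulus. The delay mechanism in Theorem 3 is in the spirit of the lower bound of Li et al. (2023) for softmax policy gradient.

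Štrupl et al. (2022) prove convergence of reward-weighted regression on compact spaces. They also connect improvement to the variance of action values, but rely on continuity and an explicit update formula. Quantile improvement for single-stage optimisation appears in Akimoto and Ollivier (2013). Belousov and Peters (2018) study f-divergence policy updates. Comparing $f'$ with $\log x$ and $1-1/x$ is an idea from entropy-like proximal methods in convex programming (see Iusem, Svaiter and Teboulle, 1994).

## 6. Three Counterexamples

Three small examples show that the structural hypotheses of Theorem 1 cannot be dropped. Here and below, terminating means entering an absorbing state with reward zero.

**Without reversibility.** Take two states and $\gamma\in(0,1)$. Action $i$ moves to state $i$. The reward is $1$ for changing state and $0$ otherwise. Let $\pi^i$ always play $i$, so that $V_{\pi^1}=(0,1)$ and $V_{\pi^2}=(1,0)$. Use zero drift, uniform $\beta$, and
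$$\mathcal N(\pi)=\{p:\|p-\pi\|\le\gamma\}\cup\{\pi^1,\pi^2\}.$$
All the original hypotheses hold. At $\pi^1$, action $2$ has advantages $1+\gamma$ and $\gamma-1$ in the two states. The objective is therefore $\gamma$ at $\pi^2$, and at most $\gamma(1+\gamma)/4$ on the ball. By symmetry the run alternates between $\pi^1$ and $\pi^2$.

For $d=(2/3,1/3)$ the return alternates between $1/3$ and $2/3$, while the optimum is $1/(1-\gamma)$. All four conclusions of the original statement fail.

**Without solidity.** Take a bandit with rewards $(0,1,2)$. Let $\pi_n=(9v_n,1-10v_n,v_n)$ with $v_n=2^{-n}/20$. Let $C_n$ vanish on $\{\frac34\pi_n\le p\le\frac54\pi_n\}\cup\{\pi_{n+1}\}$ and be infinite elsewhere. These costs are reversible and relatively flat. The gain is $4v_n$ at $\pi_{n+1}$ and at most $2.5v_n$ on the box, so this is a valid run. Every policy has full support, but the expected reward tends to $1$.

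**Without preservation of support.** Let $\gamma>0$. At state 1 the agent either terminates with reward $3\gamma/4$ or moves to state 2 with reward zero. State 2 has two terminating actions, with rewards $0$ and $1$. From the uniform policy, the greedy policy maximises PPO's objective for any $\epsilon\in(0,1)$, and it terminates at state 1. Afterwards the objective is at most zero, so keeping this policy is a maximiser forever. Its value at state 1 is $3\gamma/4$, while the optimum is $\gamma$.

## 7. Conclusion

Stochastic dominance extends the fundamental theorem of mirror learning to Borel spaces and to drifts that are singular at the boundary. Beyond the Bregman class, we found the exact worst-case error for each modulus of flatness, and a threshold at $\kappa\gamma=1$ for the dimension-free $O(1/n)$ rate.

Above the threshold, our upper and lower exponents both have order $1/\log\kappa$ for fixed $\gamma$ and large $\kappa$, but they do not coincide. We also do not know whether the logarithm at the threshold is necessary. Sampling error and function approximation are not treated here.

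## Appendix A. Proofs of Lemmas

**Proof of Lemma 1.** We have $F_n(\pi_{n+1})\ge F_n(\pi_n)=0$, so $C_n(\pi_{n+1})$ is finite. Replace $\pi_{n+1}$ by $\pi_n$ on the set $\{g_n<0\}$. This does not raise the cost, and it strictly raises the expected advantage if that set has positive $\beta_n$-measure. Hence $g_n\ge0$.

Since $T^{\pi_{n+1}}V_n=V_n+g_n$, (1) gives $V_{n+1}\ge V_n+g_n$. Finally, $\mathbb E_{\beta_n}g_n=C_n(\pi_{n+1})+\max F_n$. ∎

**Proof of Lemma 2.** Fix $n$ and a rational $c$. At a state $s$, let $G=\{a:Q_n(s,a)>c\}$. Let $\Sigma=\Sigma^+-\Sigma^-$ be the Jordan decomposition of $\pi_{n+1}(\cdot|s)-\pi_n(\cdot|s)$, and put $m=-\Sigma(G)=\Sigma(G^c)$.

Where $m>0$, both $\Sigma^-(G)$ and $\Sigma^+(G^c)$ are at least $m$. At those states define
$$q(\cdot|s)=\pi_{n+1}(\cdot|s)+m\frac{\Sigma^-|_G}{\Sigma^-(G)}-m\frac{\Sigma^+|_{G^c}}{\Sigma^+(G^c)},$$
and elsewhere let $q=\pi_{n+1}$. The construction is measurable, because kernels on a standard Borel space have jointly measurable densities with respect to their sum.

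We have $q-\pi_n=h\Sigma$ with $0\le h\le1$, and $q$ has total mass one. So $q$ is a policy between $\pi_n$ and $\pi_{n+1}$, and $C_n(q)\le C_n(\pi_{n+1})<\infty$.

Where $m>0$, we have moved mass from values at most $c$ to values above $c$, so $\langle q,A_n\rangle>g_n$. Optimality of $\pi_{n+1}$ makes this set of states null. Thus $\pi_{n+1}(G|s)\ge\pi_n(G|s)$.

Lemma 1 gives $Q_{n+1}\ge Q_n$, so $G\subseteq\{a:Q_{n+1}(s,a)>c\}$. This proves the claim for rational $c$. Right-continuity of tail probabilities extends it to all $c$ outside a single null set. ∎

**Proof of Lemma 3.** By compactness of $\Pi$, the weights $\beta_\pi(s)$ are bounded away from zero, so we may take $\mu$ uniform.

Fix $\delta>0$ and $(\pi,p)\in\Pi^2$. The ball and zero-gradient conditions give $t\in(0,1]$ such that $q_0=(1-t)\pi+tp$ lies in $\mathcal N(\pi)$ and
$$\mathfrak D^\nu_\pi(q_0)\le\max_s\mathfrak D_\pi(q_0|s)<\delta t.$$
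By continuity of $\mathcal N$ and $\mathfrak D^\nu$, every $(\pi',p')$ near $(\pi,p)$ admits $q\in\mathcal N(\pi')$ with
$$\mathfrak D^\nu_{\pi'}(q)+\|q-(1-t)\pi'-tp'\|<\delta t.$$
Cover $\Pi^2$ by finitely many such open sets, and let $t_0$ be the smallest of their values of $t$. ∎

## Appendix B. The Proof of Theorem 1

**Step 1 (improvement).** Property 1 follows from Lemmas 1 and 2 and bounded convergence. The functions $V_{n+1}-V_n$ are bounded and tend to zero. Uniform integrability of $d\beta_n/d\mu$ therefore gives $I_n\to0$.

**Step 2 (comparison policies).** Let $p_n$ be policies to which the assumed form of flatness applies, with $\langle p_n,A_n\rangle\ge0$. Given $\delta$, take $t$ and $q$ from Definition 3. Since $|A_n|\le B$ and $\langle\pi_n,A_n\rangle=0$,
$$I_n\ge F_n(q)\ge t\,\mathbb E_{\beta_n}\langle p_n,A_n\rangle-\max\{1,B\}\,\delta t.$$
Divide by $t\ge t_0$, let $n\to\infty$, and then let $\delta\to0$. This gives $\mathbb E_{\beta_n}\langle p_n,A_n\rangle\to0$. The lower bound on $d\beta_n/d\mu$ and Fatou's lemma yield
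$$\liminf_n\,\langle p_n,A_n\rangle(s)=0.\tag{8}$$

**Step 3 (Property 2).** Let $p_n=\pi^*$ at states where $\langle\pi^*,A_n\rangle>0$, and $p_n=\pi_n$ elsewhere. Then $\langle p_n,A_n\rangle=(T^{\pi^*}V_n-V_n)^+$. By (8) and bounded convergence, $T^{\pi^*}V_\infty\le V_\infty$. Now (1) gives $V^*\le V_\infty$, and the reverse inequality is immediate.

**Step 4 (Property 3).** The kernel $p_n=(1+A_n/B)\pi_n$ is a policy with $p_n\le2\pi_n$. By (8),
$$\liminf_n\,\langle\pi_n,A_n^2\rangle(s)=0.$$
Suppose that $\pi_N(Q_N(s,\cdot)>c\,|\,s)=m>0$ for some $N$ and some $c>V_\infty(s)$. Lemma 2 and $V_n\le V_\infty$ give
$$\langle\pi_n,A_n^2\rangle(s)\ge m\,(c-V_\infty(s))^2\qquad\text{for all }n\ge N,$$
a contradiction. So every essential supremum in (4) is at most $V_\infty(s)$. The $n$-th one is at least $V_n(s)$, which proves (4).

If $\pi(\cdot|s)\ll\pi_n(\cdot|s)$ for all $n$, then (4) gives $T^\pi V_n=\langle\pi,Q_n\rangle\le V_\infty$. Passing to the limit and using (1), we obtain $V_\pi\le V_\infty$.

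For the last claim, let $\pi$ be $\pi_0$ conditioned on $\mathcal A_\xi(s)$. Then $T^\pi V^*\ge V^*-\xi$, so $V_\infty\ge V_\pi\ge V^*-\xi/(1-\gamma)$. Let $\xi\to0$.

**Step 5 (Property 4).** If every action is optimal, then $e_n=0$. Otherwise let $\Delta>0$ be the smallest positive value of $V^*(s)-Q^*(s,a)$. Let $b_n$ be the largest probability that $\pi_n$ gives to the suboptimal actions of a state. The identity $e_n=\langle\pi_n,V^*-Q^*\rangle+\gamma P^{\pi_n}e_n$ implies
$$\Delta b_n\le\|e_n\|\le Bb_n/(1-\gamma).$$

For large $n$ we have $b_n\le1/2$ and $\|e_n\|\le\Delta/2$. At a state attaining $b_n$, multiply the suboptimal probabilities by $1-t$ and the optimal ones by $1+tb_n/(1-b_n)$. Leave the other states unchanged. The resulting policy $p$ is admissible in (5), and $\|p-\pi_n\|=2tb_n$.

At that state, every optimal action exceeds every suboptimal one by at least $\Delta/2$ in $Q_n$. With $\underline\beta=\inf_{n,s}\beta_n(s)>0$,
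$$I_n\ge F_n(p)\ge tb_n\big(\underline\beta\Delta/2-2\varepsilon(t)\big).$$
Fix $t\in(0,1)$ so that the bracket is positive. Then $E_n=\sum_se_n(s)$ satisfies $E_n-E_{n+1}\ge I_n\ge c'E_n$ for some $c'>0$ and all large $n$. This proves geometric decay.

Under the growth condition, $c\|\pi_{n+1}-\pi_n\|^k\le I_n\le\|e_n\|$. The increments therefore decay geometrically, and $\pi_n$ converges geometrically. The limit is optimal by continuity of $\pi\mapsto V_\pi$. ∎

## Appendix C. The Proof of Theorem 2

**Upper bound.** Compare the update with $(1-t)\pi_n+t\pi^*$. We have $\langle\pi^*,A_n\rangle=e_n-\gamma P^{\pi^*}e_n$, so Lemma 1 gives
$$e_{n+1}(s)\le(1-t)e_n(s)+t\gamma\|e_n\|+\omega(t).$$
Take the supremum over $s$ and the infimum over $t$. This gives $\|e_{n+1}\|\le\Phi(\|e_n\|)$, where $\Phi(y)=y-\psi((1-\gamma)y)$.

On $[0,\infty)$, the function $\psi$ is non-decreasing and 1-Lipschitz, with $\psi(0)=0$. Hence $\Phi$ is non-decreasing, and the bound follows by induction. Also $\gamma y_n\le y_{n+1}\le y_n$.

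**The drift.** Define
$$H_\pi(p|s)=\sum_a\big[(p(a|s)-\pi(a|s))A_\pi(s,a)\big]^+,\qquad\bar H_\pi(s)=\max_pH_\pi(p|s),$$
$$\mathfrak D_\pi(p|s)=\big[H_\pi(p|s)-\psi(\bar H_\pi(s))\big]^+.$$
This drift is continuous, convex in $p$ and solid. It obeys the bound $\omega$, because
$$H_\pi((1-t)\pi+tp|s)\le t\bar H_\pi(s)\le\psi(\bar H_\pi(s))+\omega(t).$$

If $\pi$ is deterministic, then $H_\pi(p|s)=\langle p,A_\pi^+\rangle(s)$ and $\bar H_\pi(s)=\max_aA_\pi(s,a)$. The objective is then at most $\psi(\bar H_\pi(s))$. This value is attained by playing any action $a'$ with
$$A_\pi(s,a')\ge\psi\big(\max_aA_\pi(s,a)\big).\tag{9}$$

**The MDP.** Take states $s_0,\dots,s_N$, a terminal state, and actions $a_0,\dots,a_N,a_*$. At $s_k$:

- $a_0$ terminates with reward $-y_0$;
- for $1\le j\le k$, action $a_j$ moves to $s_{j-1}$ with reward $\gamma y_{j-1}-y_j\le0$;
- for $j>k$, action $a_j$ copies $a_k$;
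- $a_*$ copies $a_0$ if $k<N$, and stays at $s_N$ with reward zero if $k=N$.

Then $V^*\le0$ and $V^*(s_N)=0$. Let $\pi_n$ play $a_n$ everywhere. Induction on $k$ gives $V_n(s_k)=-y_{\min\{n,k\}}$. In particular, $\|e_0\|=y_0$ and $e_n(s_N)=y_n$.

It remains to verify (9) for $\pi=\pi_n$ and $a'=a_{n+1}$, where $n<N$. For $j\le k$,
$$Q_n(s_k,a_j)=\begin{cases}-y_j,&j\le n+1,\\ \gamma y_{j-1}-y_j-\gamma y_n,&j>n+1,\end{cases}\qquad Q_n(s_N,a_*)=-\gamma y_n.$$
If $k\le n$, the largest advantage is zero, and $a_{n+1}$ attains it. If $k>n$, every action value is at most $-\gamma y_n$, so the largest advantage is at most $(1-\gamma)y_n$. The advantage of $a_{n+1}$ is $y_n-y_{n+1}=\psi((1-\gamma)y_n)$, so (9) holds.

This is therefore a valid run with $\|e_n\|\ge y_n$, and the upper bound gives equality. ∎

## Appendix D. The Proofs of Theorem 3 and Corollary 1

For use in the corollary, we prove (7) assuming (U) only where $|f'(x)|\le E$, for some $E\ge\|e_0\|+\xi$.

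**Step 1 (optimality condition).** Fix $n$ and $s$. Let $x_n=d\pi_{n+1}/d\pi_n$ and $Y=A_n-f'(x_n)$. In this step, measures and expectations refer to $\pi_n(\cdot|s)$.

Suppose that, for some $c$, both $\{Y>c\}$ and $\{Y<c,\ x_n>0\}$ have positive measure. Choose respective subsets $G_+$ and $G_-$ of positive measure on which $x_n$ is bounded, with $x_n$ also bounded away from zero on $G_-$. Put
$$h=\frac{\mathbf 1_{G_+}}{\pi_n(G_+|s)}-\frac{\mathbf 1_{G_-}}{\pi_n(G_-|s)}.$$
For small $t>0$, the function $x_n+th$ is a density, and
$$hA_n-\frac{f(x_n+th)-f(x_n)}{t}$$
is bounded below. By convexity it increases to $hY$ as $t\downarrow0$. Since $\mathbb E[hY]>0$, monotone convergence contradicts the optimality of $x_n$.

Hence there is a constant $\lambda_n$ such that $Y\le\lambda_n$ almost everywhere, with equality on $\{x_n>0\}$. The set $\{x_n\ge1\}$ has positive measure, so
$$\lambda_n\le\sup_aA_n(s,a)\le e_n(s).$$
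It follows that $f'(x_n)\ge A_n-\lambda_n\ge-B>f'(0+)$. Therefore $x_n>0$, and almost everywhere
$$f'(x_n)=A_n-\lambda_n\ge-B.\tag{10}$$
By (10), $\mathbb E f'(x_n)=-\lambda_n$ and $\mathbb E[(x_n-1)f'(x_n)]=g_n(s)$. Integrating (L) gives $\lambda_n\le Kg_n(s)$.

**Step 2 (one update).** Let $\phi(z)=\min\{z,z/\kappa\}$, the inverse of $u\mapsto\max\{u,\kappa u\}$. For $a\in\mathcal A_\xi(s)$, the identity $Q_n=Q^*-\gamma Pe_n$ gives
$$A_n(s,a)\ge e_n(s)-\xi-\gamma Pe_n(s,a).$$
The two bounds on $\lambda_n$ then give $f'(x_n(a))\ge-E$ and
$$f'(x_n(a))\ge z_n:=e_n(s)-\xi-\gamma Pe_n(s,a)-Kg_n(s).$$
Note that $z_n\le E$. If $f'(x_n(a))\le E$, apply (U) at $x_n(a)$. Otherwise apply it at a point of $[1,x_n(a)]$ where $f'=E$. In both cases,
$$\tau\log x_n(a)\ge\phi(z_n).\tag{11}$$

**Step 3 (recursion over error levels).** Define
$$W(\theta)=\sup_s\sum_{n\ge0}(e_n(s)-\theta)^+,\qquad\theta'=\xi+\gamma\theta.$$
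Fix $s$ and $N$ such that $e_n(s)>\theta'$ for all $n<N$. Since
$$\int_{\mathcal A_\xi(s)}\prod_{n<N}x_n\ d\pi_0(\cdot|s)\le1,$$
some $a\in\mathcal A_\xi(s)$ outside the exceptional null sets has $\sum_{n<N}\log x_n(a)\le L$.

For $u,v\ge0$ we have $\phi(u-v)\ge u/\kappa-v$. So (11) implies
$$\tau\log x_n(a)\ge\frac{e_n(s)-\theta'}{\kappa}-\gamma\,P(e_n-\theta)^+(s,a)-Kg_n(s).$$
Sum over $n<N$, and use $\sum_ng_n(s)\le\|e_0\|$ from Lemma 1. As $e_n(s)$ is non-increasing, the indices with $e_n(s)>\theta'$ form an initial segment. Taking suprema over $N$ and $s$ gives
$$W(\xi+\gamma\theta)\le\kappa(\tau L+K\|e_0\|)+\kappa\gamma\,W(\theta).$$

Start from $\theta_0=\|e_0\|$, where $W=0$, and iterate $\theta_{j+1}=\xi+\gamma\theta_j$. We have
$$\theta_k\le\gamma^k\|e_0\|+\frac{\xi}{1-\gamma},\qquad(n+1)(e_n(s)-\theta_k)\le W(\theta_k),$$
which proves (7). For the three rates, let $k\to\infty$ when $\kappa\gamma<1$, and take $k=\lceil\log_\kappa n\rceil$ otherwise.

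**Step 4 (lower bound).** Let $f'(x)=\tau\max\{\log x,\kappa\log x\}$. Then $xf'(x)\ge\tau x\log x\ge\tau(x-1)$, which is (L) with $K=1$.

Choose $\delta,w\in(0,1)$ with $w<\gamma(1-\delta)$, and put
$$m=w+\kappa\big(\gamma(1-\delta)-w\big)>w,\qquad T_j=\kappa\tau(m/w)^j.$$
Let $\Lambda(u)=\log u-\kappa\log(1-u)$, so that $\Lambda(u)\ge\log u$. Choose an integer $J\ge2$ with $\Lambda(1/J)\le\log\delta-1$.

The MDP has states $s_0,s_1,\dots$ and a terminal state $s_{-1}$. At $s_j$, the action *go* moves to $s_{j-1}$ with reward zero. Each of $J-1$ identical *quit* actions terminates with reward $-w^j$. Thus $V^*=0$.

Fix $j$, and let $u_n$ be the probability of *go* at $s_j$. Then
$$e_n(s_j)=(1-u_n)w^j+u_n\gamma e_n(s_{j-1}).\tag{12}$$
By (10), all *quit* actions have the same likelihood ratio, and
$$f'\!\left(\frac{u_{n+1}}{u_n}\right)-f'\!\left(\frac{1-u_{n+1}}{1-u_n}\right)=D_n:=w^j-\gamma e_n(s_{j-1})\le w^j.$$
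One of these two ratios is at least $1$ and the other is at most $1$. Consequently,
$$\log u_{n+1}-\log u_n\le\frac{w^j}{\kappa\tau}\ \ \text{always},\qquad\Lambda(u_{n+1})-\Lambda(u_n)=\frac{D_n}{\tau}\ \ \text{if }D_n<0.\tag{13}$$

*Claim: $e_n(s_j)\ge(1-\delta)w^j$ for all $n\le T_j$.*

For $j=0$, (13) gives $\log u_n\le\log\delta-1+n/(\kappa\tau)\le\log\delta$, and (12) applies.

Let $j\ge1$ and assume the claim for $j-1$. Put $M=\lfloor T_{j-1}\rfloor+1$ and $c_j=w^{j-1}(\gamma(1-\delta)-w)>0$. For $n<M$ we have $D_n\le-c_j$, and (12) gives $e_n(s_j)\ge w^j$. For $M\le n\le T_j$, (13) gives
$$\log u_n\le\log\delta-\frac{Mc_j}{\tau}+\frac{(n-M)w^j}{\kappa\tau}=\log\delta+\frac{nw^j-Mmw^{j-1}}{\kappa\tau}\le\log\delta.$$
Here we used $\kappa c_j+w^j=mw^{j-1}$ and $T_jw^j=T_{j-1}mw^{j-1}$. Now (12) proves the claim.

Given $n\ge1$, take the least $j$ with $T_j\ge n$. The claim gives
$$\|e_n\|\ge(1-\delta)\,w\min\{1,(\kappa\tau/n)^\alpha\},\qquad\alpha=\frac{\log(1/w)}{\log(m/w)}.$$
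If $\kappa\gamma>1$, then $m>1$ for small $\delta$ and $w$, and so $\alpha<1$. ∎

Only $O(\log n)$ states are needed for the bound at time $n$, so finite MDPs also exclude a dimension-free $O(1/n)$ rate. The choice $\delta=1/2$ and $w=\gamma/4$ gives $\alpha=\log(4/\gamma)/\log(\kappa+1)$, the order quoted in Section 7.

**Proof of Corollary 1.** We first check (L) with $\sigma=f''(1)$. Write $u=x-1$. There are $u_0\in(0,1)$ and $M_0$ such that $|f'(x)-\sigma u|\le M_0u^2$ and $uf'(x)\ge\sigma u^2/2$ for $|u|\le u_0$. Then (L) holds:

- for $|u|\le u_0$, if $K\ge2M_0/\sigma$;
- for $u>u_0$, if $K\ge\sigma/f'(1+u_0)$;
- for $u<-u_0$, if $K\ge1/u_0$, because its left side is then non-negative.

For $0<E\le B$, the interval $\{x:|f'(x)|\le E\}$ is bounded away from zero. On it, the ratio $f'(x)/\log x$ is positive and continuous, with value $\sigma$ at $1$. The ratio has a positive lower bound on the part $x\le1$ and a finite upper bound on the part $x\ge1$. So (U) holds on this interval with some constants $\tau_E$ and $\kappa_E$.

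As $E\to0$ the interval shrinks to $\{1\}$, so we can take $\kappa_E\to1$. Fix $E_1\in(0,B]$ with $\kappa_{E_1}\gamma<1$.

Apply (7) with $\xi=0$ and $E=B$. It gives a time $N_0$, depending only on $f,\gamma,B,L$, at which $\|e_{N_0}\|\le E_1$. By (10), every likelihood ratio is at least $x_{\min}=\inf\{x:f'(x)\ge-B\}>0$.

Restart at $N_0$ with $E=E_1$ and with $L$ replaced by $L+N_0\log(1/x_{\min})$. Since $\kappa_{E_1}\gamma<1$, (7) gives $\|e_n\|\le M'/(n-N_0+1)$ for $n\ge N_0$, where $M'$ depends only on $f,\gamma,B,L$. Together with $\|e_n\|\le B$ for $n<N_0$, this proves the corollary. ∎
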